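\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reg}{\operatorname{reg}}
\newcommand{\wreg}{\operatorname{wreg}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{The Price of Shallow Reductions for Learning with Partial Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the sequential training in the Offset Tree can be removed. That algorithm reduces learning with partial labels over $k$ choices to binary classification. It has the optimal regret ratio $k-1$ and trains its classifiers in $\lceil\log_2k\rceil$ dependent rounds. We show that the best ratio is exactly $\binom k2$ with one round, $\Theta(k^{4/3})$ with two, and $k-1+\Theta(k/2^h)$ with $h$ rounds, for all $3\le h\le\log_2k-1$. Three rounds therefore suffice for the optimal order, while the exact optimum needs every round that the Offset Tree uses.

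The three-round reduction compares signed sums of many rewards. Reductions that only compare pairs of choices need $\Omega(\log\log k)$ rounds to reach ratio $O(k)$.
\end{abstract}

\section{Introduction}

A learning reduction is adaptive if the training sets of some of its classifiers are defined by the predictions of others. This paper measures what adaptivity is worth when learning from partial labels.

Suppose that a site has logged the outcomes of its past recommendations and wants to learn a policy from the log with a binary classification algorithm. Classifiers that do not depend on each other can be trained at the same time. A classifier that depends on them has to wait, and it inherits their mistakes. Beygelzimer, Daum\'e, Langford and Mineiro~\cite[Section 2.3]{survey} regard adaptivity as undesirable for these reasons, and point out that the best known reductions are sometimes adaptive all the same. We ask how many rounds of training are needed.

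\subsection*{Problem Definition}

We work in the setting of Beygelzimer and Langford~\cite{offset}. A \emph{partial label problem} is a distribution $D$ over pairs $(x,\vec r)\in X\times[0,1]^k$, where $k\ge2$ and $|X|\ge2$. The learner sees examples $(x,a,r_a,p(a))$. The choice $a\in[k]=\{1,\dots,k\}$ was drawn with probability $p(a)>0$, independently of $\vec r$ given $x$. The regret of a policy $\pi$ is
\[
\reg_\eta(\pi,D)=\E\Big[\max_a\E[r_a\mid x]\Big]-\E[r_{\pi(x)}].
\]
A reduction has \emph{regret ratio} at most $\rho$ if the regret of its policy never exceeds $\rho$ times the regret of its binary classifier on the induced binary problem. Let $\rho_h(k)$ be the infimum of the regret ratios of reductions that train in $h$ rounds. Section~\ref{sec:defs} gives the formal definition. Our goal is to find $\rho_h(k)$.

\subsection*{Existing Approaches}

The Offset Tree~\cite{offset} plays a single-elimination tournament among the choices, training one level at a time. It has ratio $k-1$ and uses $\lceil\log_2k\rceil$ rounds. The lower bound of $k-1$ in~\cite{offset} does not depend on the number of rounds.

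The same paper analyzes two approaches that need only one round. Importance weighting followed by the all-pairs reduction has ratio at most $k(k-1)$. Regression gives a bound with a square root in it. These results do not say whether a one-round reduction could match the Offset Tree, or what happens between one round and $\log_2k$ rounds.

\subsection*{Results}

We prove the following bounds. The constants hidden by $\Theta$ are absolute.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}\hline
Rounds & Optimal regret ratio $\rho_h(k)$ & \\ \hline
$h=1$ & $\binom k2$ & Theorem~\ref{thm:one}\\
$h=2$ & $\Theta(k^{4/3})$ & Theorem~\ref{thm:two}\\
$3\le h\le\log_2k-1$ & $k-1+\Theta(k/2^h)$ & Corollary~\ref{cor:upper}, Theorem~\ref{thm:lower}\\
any $h$ & $k-1$ if and only if $h\ge\log_2k$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\end{center}
The lower bounds allow any finite number of binary problems, with labels and importances that are arbitrary functions of the logged choice and reward. They show that the Offset Tree has the least depth among optimal reductions. The table also shows that, for $k$ large compared with $1/\epsilon$, the number of rounds needed for ratio $(1+\epsilon)(k-1)$ is $\log_2(1/\epsilon)\pm O(1)$.

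The three-round bound comes from a new reduction, the \emph{Offset Sieve} (Section~\ref{sec:sieve}). No tournament can match it. Section~\ref{sec:pairwise} shows that reductions built from pairwise comparisons have ratio $\Omega(k^{1+1/(2^h-1)})$, which is $\Omega(k^{8/7})$ for $h=3$. Their weakness is that a classifier can contradict itself at no cost when many choices are tied. The Offset Sieve turns such contradictions to its advantage. They certify that the choices involved are nearly tied, unless the binary regret is large, and among nearly tied choices the few that stand out can be found by hashing.

\subsection*{Related Work}

Besides~\cite{offset}, the closest work is on error-correcting tournaments~\cite{ECT}, which gives adaptive reductions and constant lower bounds on the regret ratio for fully supervised multiclass classification. Binary problems that compare sets of choices appear in SECOC~\cite{SECOC}, a one-round reduction whose guarantee has a square root.

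Valiant~\cite{Valiant} showed that finding a maximum with $O(k)$ comparisons per round takes $\Theta(\log\log k)$ rounds, and the exponent $1+1/(2^h-1)$ for $h$ rounds is classical~\cite{HH}. Randomization gives a constant number of rounds when comparisons are correct~\cite{Reischuk}. Ajtai et al.~\cite{AFHN} study comparisons that are adversarial on close values, and Gopi et al.~\cite{Gopi} and Trevisan~\cite{Trevisan} study them in rounds. Our upper bounds for one and two rounds use the round robins familiar from this literature, and Section~\ref{sec:pairwise} is a weighted form of Valiant's argument. Those papers count comparisons. A reduction can instead ask about any linear combination of rewards, and it can ask very many questions at very small weight, so comparison lower bounds do not apply to it.

The Offset Sieve combines three known tools with the offset of $1/2$ from~\cite{offset}. These are ranking by number of wins~\cite{Balcan}, the signed buckets of CountSketch~\cite{CCF}, and the $\ell_1$ analysis of hash collisions~\cite{CM}. We prove the versions that we need.

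\section{Basic Definitions}\label{sec:defs}

This section defines reductions with a bounded number of rounds and restates $\rho_h(k)$ as the value of a game. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The standard basis of $\R^k$ is $e_1,\dots,e_k$, and $\one$ is the all-ones vector.

\begin{defn}[$h$-Round Reduction]
An $h$-round reduction is a finite rooted tree of depth $h$. Every internal node has its own finite, possibly empty, set of \emph{binary problems}. It has one child for each assignment of labels $\pm1$ to these problems. Every leaf carries a distribution over $[k]$. Every problem $z$ carries two bounded measurable functions $g_{z,1},g_{z,-1}:[k]\times[0,1]\to[0,\infty)$.

A classifier $c$ assigns a label $c(x,z)$ to each pair $(x,z)$, and so sends each $x$ along a path to a leaf. The policy $\pi_c(x)$ is drawn from the distribution at that leaf. For every $z$ on the path and each $y=\pm1$, an example $(x,a,r_a,p(a))$ creates the binary example $((x,z),y)$ with importance $g_{z,y}(a,r_a)/p(a)$.
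\end{defn}

If binary examples are formed at random, $g$ records their expected importance. Our lower bounds hold for uniform $p$, where the factor $1/p(a)$ is no restriction.

As in~\cite{offset}, all binary examples are pooled, and Costing~\cite{costing} turns the importances into probabilities. Call the resulting distribution $Q_D$. Let $w_{z,y}(x)=\sum_a\E[g_{z,y}(a,r_a)\mid x]$. With sums over the problems on the path of $x$, put
\[
W(x)=\sum_z\big(w_{z,1}(x)+w_{z,-1}(x)\big),\qquad
\wreg(x)=\sum_z\Big(c(x,z)\big(w_{z,1}(x)-w_{z,-1}(x)\big)\Big)_-.
\]
The \emph{binary regret} is the error rate of $c$ on $Q_D$ minus the least possible error rate. It equals
\begin{equation}\label{eq:costing}
\reg_e(c,Q_D)=\frac{\E\,\wreg(x)}{\E\,W(x)},
\end{equation}
with $0/0=0$. The regret ratio is the least $\rho$ such that $\reg_\eta(\pi_c,D)\le\rho\,\reg_e(c,Q_D)$ for all $D$ and $c$.

\begin{defn}[Scheme]
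A \emph{query} is a nonzero $v\in\R^k$ with $v\cdot\one=0$, and its \emph{cost} is $\|v\|_1/2$. An answer to $v$ is a sign $s$. We then say that the vector $sv$ is \emph{asserted}.

An $h$-round \emph{scheme} asks a finite list of queries in each round, depending on the earlier answers, and then outputs a distribution $\pi$ on $[k]$. A \emph{transcript} $\tau$ is the list of asserted vectors in one run. The answers need not be consistent. The cost of a transcript is the total cost of its queries, and the cost of the scheme is the largest cost of a transcript. For $m\in\R^k$, define the \emph{gap} and the \emph{charge} by
\[
\gap_\tau(m)=\max_b m_b-\pi\cdot m,\qquad \Delta_\tau(m)=\sum_{v\in\tau}(v\cdot m)_-.
\]
The scheme is \emph{sound} if $\gap_\tau(m)\le\Delta_\tau(m)$ for all $\tau$ and $m$.
\end{defn}

Here $m$ plays the role of the vector of expected rewards. To assert $v$ is to claim that $v\cdot m\ge0$, and a false claim is charged the amount by which it fails.

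\begin{lem}[Reductions Are Schemes]\label{lem:game}
$\rho_h(k)$ is the infimum of the costs of sound $h$-round schemes.
\end{lem}

\begin{proof}
Take a sound scheme of cost $C$. For each query $v$, create a binary problem in which the example $(x,a,r_a,p(a))$ has
\[
\text{label }\ \sign\big(v_a(r_a-1/2)\big)\qquad\text{and importance }\ |v_a|\,|r_a-1/2|/p(a).
\]
Let $m=\E[\vec r\mid x]$. For this problem, $w_{z,1}-w_{z,-1}=\sum_av_a(m_a-1/2)=v\cdot m$ and $w_{z,1}+w_{z,-1}\le\|v\|_1/2$. Hence $W(x)\le C$, and $\wreg(x)$ is the charge of the transcript that $c$ produces on $x$. Soundness and~\eqref{eq:costing} give $\reg_\eta\le\E\,\wreg(x)\le C\reg_e$.

Conversely, take a reduction with finite ratio $\rho$. Consider rewards in $\{0,1\}$ with mean vector $m$. Then $w_{z,1}-w_{z,-1}$ is an affine function $L_z(m)=b_z+v_z\cdot m$, and
\begin{equation}\label{eq:coeff}
|v_{z,a}|\le\sum_{y=\pm1}\big(g_{z,y}(a,0)+g_{z,y}(a,1)\big).
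\end{equation}
Call $z$ \emph{balanced} if $b_z=0$ and $v_z\cdot\one=0$. Fix $\theta\in(0,1/2)$ such that $L_z(\theta\one)\ne0$ for every unbalanced $z$. This excludes finitely many values of $\theta$.

Define a scheme that walks down the tree. It gives an unbalanced problem the label $\sign L_z(\theta\one)$. It labels a balanced problem by asking $v_z$, or with $+1$ if $v_z=0$. Let $C$ be the cost of this scheme, attained by a transcript $\tau_0$.

Fix a transcript $\tau$ and a vector $m\in\R^k$, and let $D$ have two feature vectors. The first, $x_0$, has probability $1-\epsilon$ and mean rewards $\theta\one$, and $c$ follows $\tau_0$ on it. The second has probability $\epsilon$ and mean rewards $\theta\one+\delta m$, and $c$ follows $\tau$ on it. Choose $\delta>0$ so small that these means lie in $[0,1]$ and no unbalanced $L_z$ changes sign. There is no regret of either kind on $x_0$, so
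\[
\reg_\eta(\pi_c,D)=\epsilon\delta\gap_\tau(m),\qquad \E\,\wreg(x)=\epsilon\delta\,\Delta_\tau(m).
\]
We have $C>0$, since otherwise the charge would always vanish, while $\gap_\tau(e_b)>0$ for some $b$. On $x_0$, each reward value has probability at least $\theta$, so~\eqref{eq:coeff} gives $W(x_0)\ge2\theta C$. Applying~\eqref{eq:costing} and letting $\epsilon\to0$, we get $2\theta C\gap_\tau(m)\le\rho\,\Delta_\tau(m)$.

Multiplying every query by $\rho/(2\theta C)$ thus gives a sound scheme of cost $\rho/(2\theta)$. Now let $\theta\to1/2$.
\end{proof}

We will use three elementary facts about schemes.

\paragraph{Round robins.}
A \emph{round robin} on a set $G$ asks $e_i-e_j$ once for each pair in $G$, at total cost $\binom{|G|}2$. We say that $i$ \emph{beats} $j$ if a positive multiple of $e_i-e_j$ is asserted. In any tournament, a player with the most wins is a \emph{king}: it reaches every other player by a path of at most two wins~\cite{Landau}. Summing along such a path shows that, for a king $a$, the charge of the round robin is at least $\max_{b\in G}m_b-m_a$.

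\paragraph{Losses.}
The \emph{loss} of choice $b$ in a transcript is $\ell_b=\sum_{v\in\tau}(v_b)_-=\Delta_\tau(e_b)$. The coordinates of each query sum to zero, so $\sum_b\ell_b$ is the cost of the transcript. In a sound scheme, $\ell_b\ge\gap_\tau(e_b)=1-\pi_b$. Therefore
\begin{equation}\label{eq:loss}
\sum_{b\in S}\ell_b\ge|S|-1\qquad\text{for every }S\subseteq[k].
\end{equation}
In particular, every sound scheme costs at least $k-1$.

\paragraph{Masking.}
Let $\last(v)$ be the largest index in the support of a query $v$. It is at least $2$. A query is answered \emph{in order} if the asserted vector is negative at this index. To \emph{mask} a vector $m$ after $j$ is to replace $m_l$ by $-M^l$ for every $l>j$, where $M$ is large. If $v$ is asserted in order and $l=\last(v)>j$, the masked vector satisfies
\[
v\cdot m=|v_l|M^l+O(M^{l-1})>0.
\]
So for large $M$, no such $v$ is charged. Queries with $\last(v)\le j$ are unaffected by the mask.

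\section{The One- and Two-Round Cases}\label{sec:small}

This section shows that round robins are optimal for one round, and optimal up to a constant factor for two.

\begin{thm}[One Round]\label{thm:one}
$\rho_1(k)=\binom k2$.
\end{thm}

\begin{proof}
A round robin that outputs a king is sound. For the lower bound, fix a sound one-round scheme and a pair $i\ne j$. Let $w$ be the total cost of the queries parallel to $e_i-e_j$. It is enough to show that $w\ge1$.

No other query vanishes on the whole hyperplane $m_i=m_j$. We can therefore choose $m$ at which none of them vanishes, with $m_i=m_j>m_l$ for all $l\notin\{i,j\}$. Answer these other queries correctly at $m$, and answer the parallel ones in favor of $i$. For small $\epsilon>0$, the charge at $m+\epsilon e_i$ is zero, so the output is $i$ with probability one. At $m+\epsilon e_j$, the gap is then $\epsilon$ and the charge is $w\epsilon$.
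\end{proof}

So the bound of $k(k-1)$ for importance weighting in~\cite[Section 6.2]{offset} is within a factor of $2$ of the best that any one-round reduction can achieve.

\begin{thm}[Two Rounds]\label{thm:two}
With $n=\lfloor k^{2/3}\rfloor$,
\[
\frac16\binom n2\le\rho_2(k)\le k^{4/3}+\frac12k^{2/3}.
\]
\end{thm}

\begin{proof}
For the upper bound, let $g=\lceil k^{1/3}\rceil$ and split the choices into $\lceil k/g\rceil$ groups of size at most $g$. Play a round robin in each group, and then one among a king from each group. The charges of the two rounds add, so outputting a king of the second round is sound. The cost is at most $k(g-1)/2+\binom{\lceil k/g\rceil}2\le k^{4/3}+k^{2/3}/2$.

For the lower bound, fix a sound scheme of cost $C$. A uniformly random set of $n$ choices contains the support of a given query with probability at most $n^2/k^2$. After renaming the choices, we may therefore assume that the first-round queries supported in $[n]$ have total cost at most $Cn^2/k^2$. Let $\lambda_i$ be the sum of $|v_i|$ over these queries, so that $\sum_i\lambda_i\le2Cn^2/k^2$. Answer the first round in order. This fixes the list $Z$ of second-round queries.

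Fix $i<j\le n$. If $v\in Z$ has $\last(v)>j$, answer it in order. Otherwise choose the answer so that the asserted vector satisfies $v_i+v_j\ge0$. Let $m'$ and $m''$ be $e_i$ and $e_i+2e_j$, masked after $j$ with the same $M$. No coordinate of $m'+m''$ exceeds $2$, so
\[
\gap_\tau(m')+\gap_\tau(m'')=3-\pi\cdot(m'+m'')\ge1.
\]

We now add up the charges at $m'$ and $m''$. Only asserted vectors with $\last(v)\le j$ contribute. Those of the first round contribute at most $2(\lambda_i+\lambda_j)$ in total. One from the second round contributes $(v_i)_-+(v_i+2v_j)_-$. This is zero if $\last(v)<j$. If $\last(v)=j$, it is at most $|v_i|$, because $v_i+2v_j\ge-v_i$. Soundness gives
\[
1\le2(\lambda_i+\lambda_j)+\sum_{v\in Z:\ \last(v)=j}|v_i|.
\]
Summing over all pairs $i<j\le n$, we get $\binom n2\le4Cn^3/k^2+2C\le6C$.
\end{proof}

\section{The Offset Sieve Reduction}\label{sec:sieve}

This section shows that a third round brings the ratio down to $O(k)$. We describe a scheme, which Lemma~\ref{lem:game} converts into a reduction.

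\subsection{The Offset Sieve Algorithm}

The first round ranks the choices with a round robin of very low weight. The second asks whether each lower-ranked choice is better than the average of the leaders. A choice that is said not to be better can be dropped. A choice that is said to be better is a \emph{challenger}, and it contradicts the ranking. If many challengers are ranked behind some block of choices, then the rewards in that block are squeezed towards the leaders' average from both sides. Signed sums over the block, asked in the same round, then identify a few choices that might stand out, and the rest can be dropped. The remaining challengers are also nearly tied, so the third round can compare them in buckets.

Assume for now that $k=q^3$, where $q\ge2$ is a power of two. Let $\F$ be the field with $q$ elements and let $\chi:\F\to\{\pm1\}$ be a nontrivial additive character. A \emph{line} of slope $\alpha\in\F$ is a set $\{(\xi,\alpha\xi+\zeta):\xi\in\F\}\subset\F^2$, where $\zeta\in\F$. There are $q^2$ lines. Each point lies on $q$ of them, and two distinct points lie together on at most one.

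\bigskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} Offset Sieve
\smallskip\hrule
\begin{description}
\item[Round 1.] Ask $(e_i-e_j)/k$ for every pair. Rename the choices $1,\dots,k$ in nondecreasing order of their number of defeats. Cut this order into consecutive blocks $I_1,\dots,I_q$ of size $q^2$, and set
\[
f_j=e_j-q^{-2}\sum_{i\in I_1}e_i.
\]

\item[Round 2.] Ask the following three families at once.
\begin{itemize}
\item[(a)] Split $I_1$ into $q$ groups of size $q$ and play a round robin in each. Let $H$ contain one king from each group.
\item[(b)] Ask $f_j$ for every $j\notin I_1$. Let $T$, the set of challengers, contain those $j$ with answer $+1$.
\item[(c)] Identify each block $I\ne I_1$ with $\F^2$, and let $\xi_j$ be the first coordinate of $j\in I$. For every line $L$ of $I$ and every $\beta\in\F$, ask
\[
q^{-2}\sum_{j\in L}\chi(\beta\xi_j)f_j,
\]
and let $s_{L,\beta}$ be the answer. \emph{Flag} $j$ if $\sigma_j>1/2$, where
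\[
\sigma_j=q^{-2}\sum_{L\ni j}\sum_{\beta\in\F}s_{L,\beta}\,\chi(\beta\xi_j).
\]
\end{itemize}
Call a block $I\ne I_1$ \emph{anchored} if at least $q^2$ challengers lie in later blocks. Obtain $V$ from $T$ by deleting the unflagged members of anchored blocks. Lemma~\ref{lem:flag} shows that $|V|\le6q^2$.

\item[Round 3.] Place the members of $V$ at distinct points of six disjoint copies of $\F^2$. For each slope $\alpha$, partition $H\cup V$ into \emph{buckets}: the singletons of $H$, and the nonempty intersections of $V$ with the lines of slope $\alpha$. For each $\alpha$ and each pair $B,B'$ of its buckets, ask
\[
q^{-1}\Big(\sum_{j\in B}f_j-\sum_{j\in B'}f_j\Big).
\]

\item[Output.] Two members of $H\cup V$ are in different buckets for at least $q-1$ slopes. Since $q$ is even, the bucket of one of them wins against the bucket of the other for at least $q/2$ slopes. Declare that member the winner of the pair, breaking ties by index. Output a king of the resulting tournament.
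\end{description}
\hrule\bigskip

\subsection{The Offset Sieve Regret Theorem}

\begin{thm}[Offset Sieve Regret]\label{thm:sieve}
Algorithm 1 has cost at most $52k$ and satisfies $\gap_\tau(m)\le85\,\Delta_\tau(m)$ for all $\tau$ and $m$. Consequently $\rho_3(k)\le C_0k$ for every $k\ge2$, where $C_0=8\cdot52\cdot85$.
\end{thm}

Fix $\tau$ and $m$ for the rest of the analysis. Write $\Delta=\Delta_\tau(m)$, and let $u_j=f_j\cdot m$ be the advantage of $j$ over the average of $I_1$. The proof uses two lemmas. The first is due to Balcan et al.~\cite{Balcan}, with the better constant $2$. We include a short proof with constant $4$.

\begin{lem}[Ranking]\label{lem:rank}
After the renaming in round 1,
\[
\sum_{i<j}(m_j-m_i)_+\le4\sum_{i\text{ beats }j\text{ in round 1}}(m_j-m_i)_+\le4k\Delta.
\]
\end{lem}

\begin{proof}
The second inequality follows from the definition of the charge. For the first, note that $(m_j-m_i)_+$ is the measure of $\{t:m_i\le t<m_j\}$. It is therefore enough to treat the case where $m$ is the indicator of a set $A$. Let $B$ be its complement.

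Call a win of a member of $B$ over a member of $A$ an \emph{upset}, and let $t_l$ count the upsets involving $l$. Suppose that $i\in B$ has $d_i$ defeats within $B$, and that $j\in A$ has $o_j$ wins within $A$. Their total numbers of defeats are $|A|-t_i+d_i$ and $t_j+|A|-1-o_j$. If $i<j$, then $d_i+o_j<t_i+t_j$, so $d_i<t_j$ or $o_j<t_i$.

Among any $N$ players, one is beaten by at least $(N-1)/2$ of the others. Hence at most $2t_j$ members of $B$ have $d_i<t_j$. Similarly, at most $2t_i$ members of $A$ have $o_j<t_i$. The number of pairs $i<j$ with $i\in B$ and $j\in A$ is thus at most $2\sum_{j\in A}t_j+2\sum_{i\in B}t_i$, which is four times the number of upsets.
\end{proof}

\begin{lem}[Flagging]\label{lem:flag}
Each block $I\ne I_1$ has at most $4q$ flagged members, and each unflagged $j\in I$ satisfies
\[
u_j\le4\Delta+\frac4q\sum_{i\in I}|u_i|.
\]
Moreover, $|V|\le6q^2$.
\end{lem}

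\begin{proof}
Consider vectors indexed by the $q^3$ pairs $(L,\beta)$ of the block. Let $\phi_j(L,\beta)$ be $\chi(\beta\xi_j)$ if $j\in L$, and zero otherwise. Then $\|\phi_j\|_2^2=q^2$. Distinct points $i,j$ on a common line have $\xi_i\ne\xi_j$, so $\sum_\beta\chi(\beta\xi_i)\chi(\beta\xi_j)=0$. The $\phi_j$ are therefore orthogonal. The answer vector has $\|s\|_2^2=q^3$ and $s\cdot\phi_j=q^2\sigma_j$. Bessel's inequality gives $\sum_j\sigma_j^2\le q$, so at most $4q$ members are flagged.

Let $j$ be unflagged. We may assume that $u_j\ge0$. Of the $q^2$ pairs $(L,\beta)$ with $j\in L$, at least a quarter have $s_{L,\beta}\chi(\beta\xi_j)=-1$. The query of each such pair is charged at least
\[
q^{-2}\Big(u_j-\sum_{i\in L\setminus\{j\}}|u_i|\Big).
\]
Any $i\ne j$ occurs in at most $q$ of these sums. Adding them gives $\Delta\ge u_j/4-q^{-1}\sum_{i\in I}|u_i|$.

Finally, the anchored blocks contribute at most $4q^2$ members to $V$. The unanchored blocks among $I_2,\dots,I_q$ form a final segment. The first of them contains at most $q^2$ challengers, and fewer than $q^2$ challengers come after it.
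\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
We first bound the cost. We then show that the challengers and the anchored blocks are nearly tied, and use this to bound the reward lost in rounds 2 and 3.

\emph{Cost.} Each $f_j$ costs at most $1$. Round 1 and family (a) cost at most $k/2$ each, and family (b) costs at most $k$. Family (c) has fewer than $q^4$ queries of cost at most $1/q$, so it costs at most $k$. In round 3 there are at most $7q^2$ choices. For each of the $q$ slopes, each of their vectors $f_j$ occurs in at most $7q$ queries, with coefficient $\pm1/q$. This round therefore costs at most $49k$. The total is at most $52k$.

\emph{Near ties.} For $j\notin I_1$, convexity gives $(u_j)_+\le q^{-2}\sum_{i\in I_1}(m_j-m_i)_+$. By Lemma~\ref{lem:rank},
\begin{equation}\label{eq:plus}
\sum_{j\notin I_1}(u_j)_+\le4q\Delta.
\end{equation}
Family (b) gives $\sum_{j\in T}(u_j)_-\le\Delta$. Hence
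\begin{equation}\label{eq:T}
\sum_{j\in T}|u_j|\le5q\Delta.
\end{equation}
Let $I$ be anchored, and let $J$ be a set of $q^2$ challengers from later blocks. For $i\in I$ and $j\in J$ we have $i<j$ and $(u_i)_-\le(m_j-m_i)_++(u_j)_-$. Sum over $I\times J$, apply Lemma~\ref{lem:rank} and divide by $q^2$. This gives $\sum_{i\in I}(u_i)_-\le4q\Delta+\Delta$. Together with~\eqref{eq:plus},
\begin{equation}\label{eq:I}
\sum_{i\in I}|u_i|\le9q\Delta.
\end{equation}

\emph{Round 2.} Let $j\notin I_1\cup V$. If $j$ is not a challenger, family (b) gives $u_j\le\Delta$. Otherwise $j$ is an unflagged member of an anchored block, and Lemma~\ref{lem:flag} and~\eqref{eq:I} give $u_j\le40\Delta$. By family (a), every $m_i$ with $i\in I_1$ is at most $\max_{a\in H}m_a+\Delta$, and so is their average. Therefore
\begin{equation}\label{eq:cand}
\max_{b\in[k]}m_b\le\max_{b\in H\cup V}m_b+41\Delta.
\end{equation}

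\emph{Round 3.} Suppose that $a$ is declared the winner against $b$. Take $q/2$ slopes for which the bucket $B_a$ of $a$ wins against the bucket $B_b$ of $b$. For each of them,
\[
m_b-m_a\le\Big(\sum_{j\in B_a}u_j-\sum_{j\in B_b}u_j\Big)_-+\sum_{j\in B_a\setminus\{a\}}|u_j|+\sum_{j\in B_b\setminus\{b\}}|u_j|.
\]
Sum over these slopes. The first terms add up to at most $q\Delta$. The other two sums involve only members of $V\subseteq T$, and each member occurs in each sum for at most one slope. By~\eqref{eq:T}, we get $\frac q2(m_b-m_a)\le11q\Delta$, that is, $m_b-m_a\le22\Delta$. A king is thus within $44\Delta$ of the best member of $H\cup V$. With~\eqref{eq:cand}, the gap is at most $85\Delta$.

\emph{General $k$.} Multiplying all queries by $85$ makes the scheme sound. For arbitrary $k$, choose a power of two $q$ with $k\le q^3<8k$, and a surjection $\psi:[q^3]\to[k]$. Run the scheme on $q^3$ choices, replacing each query $v$ by $\sum_jv_je_{\psi(j)}$ and the output $a$ by $\psi(a)$. A query that becomes zero is skipped and treated as answered $+1$. Costs do not increase. Soundness at $m$ follows from soundness of the larger scheme at $(m_{\psi(j)})_j$. Lemma~\ref{lem:game} completes the proof.
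\end{proof}

Any further rounds can be spent on the lowest levels of the Offset Tree.

\begin{cor}\label{cor:upper}
For $3\le h\le\log_2k$, we have $\rho_h(k)\le k-1+9C_0\,k/2^h$.
\end{cor}

\begin{proof}
Play $h-3$ rounds of single elimination with queries $e_i-e_j$. This leaves $n=\lceil k/2^{h-3}\rceil\le9k/2^h$ choices and costs $k-n$. Every eliminated choice is reached from a survivor by a path of wins. So the best survivor falls short of the best choice by at most the charge of these rounds. Finish with the sound three-round scheme of cost at most $C_0n$ on the survivors.
\end{proof}

\section{A Lower Bound}\label{sec:lower}

This section shows that the excess of order $k/2^h$ in Corollary~\ref{cor:upper} is unavoidable.

\begin{thm}[Depth Lower Bound]\label{thm:lower}
For all $k\ge2$ and $h\ge1$,
\[
\rho_h(k)\ge k-1+\frac1{24}\Big(\sqrt{k/2^h}-1\Big)_+^2.
\]
In particular, $\rho_h(k)=k-1$ if and only if $h\ge\log_2k$.
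\end{thm}

\noindent\textbf{Note:} The proof of the bound $k-1$ in~\cite[Section 5]{offset} gives every logged example the same share of the induced distribution. Here that share may depend on the observed reward.

\medskip
A scheme of cost close to $k-1$ must give almost every choice a loss close to $1$. We show that if one round makes much more than half of the remaining progress, then different answers in that round give some choices much more loss than they need.

\begin{proof}
Fix a sound scheme of cost at most $k-1+K$, where $K>0$. Let the \emph{reference transcript} be the one in which every query is answered in order. Let $w_t$ be the sum of $|v_{\last(v)}|$ over its queries in round $t$, and set
\[
N_t=k-w_1-\dots-w_t,\qquad N_0=k.
\]
We show that $N_h\le1$, and then that $N_t$ cannot fall much below $N_{t-1}/2$.

Mask the zero vector after $1$. The reference transcript has charge zero at this vector, and choice $1$ is the only best choice. So the output of the reference transcript is $1$. Now mask $e_j$ after $j$, where $j\ge2$. The gap is $1$, and the charge is the sum of $|v_j|$ over the queries with $\last(v)=j$. Summing over $j$ gives $w_1+\dots+w_h\ge k-1$, so $N_h\le1$.

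Next fix a round $t$ and a number $\gamma\in(0,1]$. Let $S$ contain each choice independently with probability $\gamma$. Form a new transcript by following the reference transcript before round $t$. In round $t$, answer $v$ in order if $\last(v)\in S$, and give the opposite answer otherwise. Answer all later rounds in order. The losses in this transcript add up to at most $k-1+K$. Applying~\eqref{eq:loss} to the complement of $S$ gives
\begin{equation}\label{eq:waste}
\sum_{b\in S}\ell_b\le|S|+K.
\end{equation}

We bound the expectation of the left side from below. The rounds before $t$ contribute at least $\gamma(k-N_{t-1})$. Let $v$ be asserted in round $t$ of the reference transcript, and let $j=\last(v)$, so that $v_j<0$. If $j\in S$, then $v$ is asserted again and contributes at least $|v_j|$. If $j\notin S$, then $-v$ is asserted and contributes $\sum_{b\in S}(v_b)_+$. The conditional expectation of this sum is
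\[
\gamma\sum_b(v_b)_+=\gamma\sum_b(v_b)_-\ge\gamma|v_j|.
\]
Round $t$ therefore contributes at least $\gamma(2-\gamma)w_t$ in expectation. Taking expectations in~\eqref{eq:waste} gives $\gamma(k-N_{t-1})+\gamma(2-\gamma)w_t\le\gamma k+K$. Since $w_t=N_{t-1}-N_t$, this says
\begin{equation}\label{eq:rec}
(2-\gamma)N_t\ge(1-\gamma)N_{t-1}-K/\gamma.
\end{equation}

Let $Y_t=\sqrt{(N_t)_+}$. We claim that
\[
Y_t\ge\frac{Y_{t-1}-2\sqrt K}{\sqrt2}.
\]
This is trivial if $Y_{t-1}\le2\sqrt K$. Otherwise take $\gamma=\sqrt K/Y_{t-1}$. The right side of~\eqref{eq:rec} becomes $Y_{t-1}(Y_{t-1}-2\sqrt K)$, which is at least $(Y_{t-1}-2\sqrt K)^2>0$. Hence $N_t>0$ and $2N_t\ge(Y_{t-1}-2\sqrt K)^2$, as claimed. Iterating from $Y_0=\sqrt k$,
\[
1\ge Y_h\ge\sqrt{k/2^h}-2\sqrt K\sum_{i\ge1}2^{-i/2}=\sqrt{k/2^h}-2(1+\sqrt2)\sqrt K.
\]
Since $4(1+\sqrt2)^2<24$, Lemma~\ref{lem:game} gives the stated bound. It exceeds $k-1$ when $2^h<k$. When $2^h\ge k$, the Offset Tree attains $k-1$.
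\end{proof}

\section{Analysis of Pairwise Reductions}\label{sec:pairwise}

Call a reduction \emph{pairwise} if each of its binary problems takes examples from at most two choices. The two choices may depend on earlier predictions, as they do in the Offset Tree. This section shows that no pairwise reduction can replace the Offset Sieve.

\begin{thm}[Pairwise Reductions]\label{thm:pairwise}
Every pairwise $h$-round reduction has regret ratio at least $\frac18k^{1+1/(2^h-1)}$.
\end{thm}

\begin{proof}
For a pairwise reduction, the scheme built in Lemma~\ref{lem:game} asks only multiples of the vectors $e_i-e_j$. It is enough to bound the cost $C$ of a sound scheme of this kind.

Set $n_0=k$ and $n_t=n_{t-1}^2/(2^{t+1}C)$. Since $C\ge k-1$, this sequence decreases. Let $S_0=[k]$. Once the queries of round $t$ are known, form $S_t$ by keeping each member of $S_{t-1}$ independently with probability $n_t/n_{t-1}$. If a query has exactly one of its two choices in $S_t$, let that choice win. Otherwise let the smaller index win.

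A query in round $t$ adds to the loss of a member of $S_h$ only if both of its choices lie in $S_t$ and the loser survives the later draws. Given the earlier rounds, this has probability at most
\[
\Big(\frac{n_t}{n_{t-1}}\Big)^2\frac{n_h}{n_t}=\frac{n_h}{2^{t+1}C}.
\]
Each round costs at most $C$. By~\eqref{eq:loss},
\[
n_h-1\le\E\sum_{b\in S_h}\ell_b\le\sum_{t=1}^h\frac{n_h}{2^{t+1}}\le\frac{n_h}2,
\]
so $n_h\le2$. The numbers $y_t=n_t/(2^{t+3}C)$ satisfy $y_t=y_{t-1}^2$. Thus $2^{h+3}C\,(k/(8C))^{2^h}\le2$, which implies $(8C)^{2^h-1}\ge k^{2^h}$.
\end{proof}

A pairwise reduction with ratio $O(k)$ therefore needs at least $\log_2\log_2k-O(1)$ rounds.

\section{Discussion}

We have found the optimal tradeoff, up to constant factors, between regret ratio and rounds of training for reductions from partial labels to binary classification. The first three rounds reduce the order of the ratio from $k^2$ to $k^{4/3}$ to $k$. After that, the excess over $k-1$ decays like $2^{-h}$, and it vanishes exactly at the depth of the Offset Tree.

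The Offset Sieve is not offered as a practical algorithm. Its constant is large, and we have not tried to reduce it. It also evaluates $\Theta(k^2)$ binary predictions on each feature vector, against $O(\log k)$ for the Offset Tree. We leave open how few predictions a three-round reduction with ratio $O(k)$ can make, and what the leading constants of $\rho_2(k)$ and $\rho_3(k)$ are.

\end{document}
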